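# Multi-step convergence of Anderson acceleration with randomized minimization for non-contractive and indefinite mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a multi-step convergence analysis of Anderson acceleration with a sliding window near a fixed point $x^*$ at which $I-g'(x^*)$ is nonsingular but need not be definite. With exact minimization, the method can then diverge at every depth. We show that a random error in the minimization removes this obstruction. With a Gaussian sketch of $n_s\ge m$ rows, the convergence factor at depth $m$ is bounded by the geometric mean of the $m+1$ largest singular values of $g'(x^*)$, up to a regularization term and a factor depending on $n_s$ and $\|(I-g'(x^*))^{-1}\|$. With an arbitrarily small random rescaling of the least-squares solution, the method converges at all sufficiently large depths. The required depth is independent of the dimension whenever a fixed polynomial $p$ with $p(1)=1$ makes $p(g'(x^*))$ uniformly contractive. For bounded families closed under direct sums, this condition is also necessary. For symmetric derivatives the required depth is polynomial in the parameters. For affine mappings evaluated exactly, convergence is global and almost sure. For nonlinear mappings and evaluation errors proportional to the residual, we add a small regularization and obtain local convergence with high probability. Nothing is assumed about the gains or the conditioning of the least-squares problems.

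**Key words.** fixed point iteration, inexact Anderson acceleration, indefinite problem, sketching, multi-step convergence

**AMS subject classifications.** 65H10, 65F10, 65B99, 68W20

## 1. Introduction

Anderson acceleration [2], known in quantum chemistry as DIIS [13], solves $x=g(x)$ by combining the last $m+1$ values of $g$. Its coefficients minimize the norm of the corresponding combination of the residuals $w_j=g(x_j)-x_j$. It often finds fixed points from which the iteration $x_{k+1}=g(x_k)$ moves away, and this is one of the main reasons for its use.

Most convergence theory does not cover this situation. Toth and Kelley [19] treated contractions, and Garner, Lerman, and Zhang [5] obtained improved factors for symmetric contractions. Lerman and Zhang [7] characterized when the method beats the norm of an affine contraction and bounded its factor by the numerical radius. Safeguarded variants converge for nonexpansive mappings [3], and restarted variants have been analyzed for definite Jacobians [21]. These hypotheses exclude even one real eigenvalue of $g'(x^*)$ greater than one when the other eigenvalues are small. For such indefinite problems, the untruncated method can stall when GMRES stagnates for one step [12, 20]. Stalling can be avoided by a different algorithm, which inserts sweeps of the basic iteration between accelerated steps [8].

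Inexact variants have been introduced to reduce cost. Errors in $g$ were studied for contractions in [18], and approximate and randomized least-squares solves in [9]. For non-contractive mappings, Pollock and Rebholz [11] bounded one step in terms of the gain of the minimization. Xue [22] extended this analysis to evaluations with errors of size $\tau\|w_k\|$. These one-step bounds give convergence if the gains are sufficient and the least-squares problems remain well-conditioned. Xue leaves the multi-step analysis open and questions whether the higher-order terms must grow exponentially with the depth.

In this paper, we give a multi-step analysis under a local version of the assumptions on $g$ in [22]. Section 3 shows that no general convergence theorem holds for exact minimization under these assumptions. We therefore study two ways of making the minimization randomly inexact. Both keep the sliding window, use one evaluation per step, and never restart. Let $G=g'(x^*)$, with singular values $s_1\ge s_2\ge\cdots$, and let $\sigma\le1$ be a lower bound for the singular values of $I-G$.

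1. If the least-squares problem is solved with a Gaussian sketch of $n_s\ge m$ rows, the convergence factor is at most
$$
\frac{60\sqrt{n_s+1}}{\sigma}\Big(\prod_{i=1}^{m+1}(s_i+\eta)\Big)^{1/(m+1)},
$$
provided this number is below one (Theorem 4.1). Here $\eta$ is proportional to the regularization parameter. If $s_i=O(i^{-a})$ with $a>1/2$, the factor can be made to tend to zero with the depth, while the admissible tolerance $\tau$ decreases only polynomially.
2. Suppose that the least-squares solution is multiplied by a random scalar arbitrarily close to one. If $\|p(G)\|\le\mu<1$ for a polynomial with $p(1)=1$, the method converges beyond a depth that does not depend on the dimension (Theorem 4.4). For symmetric $G$, this depth is polynomial in $\|G\|$, $1/\sigma$, and the inverse noise level.
3. On families of matrices with uniform bounds that are closed under direct sums, the second method converges uniformly at some finite depth if and only if full GMRES converges uniformly (Theorem 4.5).

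For affine mappings evaluated exactly, no regularization is needed and convergence is almost sure. In general the results are local, hold with high probability, and require a small regularization and a small $\tau$. The evaluation errors may be adversarial. Some control of the coefficients is customary in the nonlinear theory [7, 11, 19], and without it the method can diverge even for smooth contractions [14]. To our knowledge, these are the first dimension-independent convergence results for a sliding-window Anderson method without restarts or intermediate sweeps on such classes of indefinite problems.

Our use of small random perturbations follows the idea of smoothed analysis [17]. The first result adapts the determinant argument of Moret for GMRES [10]. The second uses a correlation estimator related to simultaneous perturbation methods [16].

Section 2 states the algorithm and reduces it to a perturbed linear recurrence. Section 3 treats exact minimization, and Section 4 proves the convergence results. Section 5 gives examples, and Section 6 concludes. All norms are 2-norms, and $\operatorname{aff}$ denotes the affine hull. For a matrix of order $n$ we set $s_i=0$ for $i>n$.

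## 2. Problem settings and preliminaries

ASSUMPTION 1. *The mapping $g$ is differentiable on the closed ball of radius $R_0\in(0,\infty]$ about a fixed point $x^*\in\mathbb R^n$. With $G=g'(x^*)$, there are constants $\kappa\ge1$, $L_g\ge0$, and $0<\sigma\le1$ such that*

1. *$\|G\|\le\kappa$;*
2. *$\|g'(x)-G\|\le L_g\|x-x^*\|$ on this ball;*
3. *$\|(I-G)u\|\ge\sigma\|u\|$ for all $u\in\mathbb R^n$.*

Let $\iota_0,\dots,\iota_m$ be the coordinate vectors of $\mathbb R^{m+1}$, with indices taken modulo $m+1$.

---

**Algorithm 1** Inexact Anderson acceleration with three minimization rules.

**Input:** $g$, $x_0$, depth $m\ge1$, tolerance $\tau\ge0$, and regularization parameter $\varepsilon\ge0$.

For $k=0,1,\dots$:

1. Compute $\widehat g_k$ with $\|\widehat g_k-g(x_k)\|\le\tau\|w_k\|$. Set
$$\widehat w_k=\widehat g_k-x_k,\qquad z_k=(\widehat w_k,\ \varepsilon\|\widehat w_k\|\iota_k)\in\mathbb R^{n+m+1}.$$
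2. Let $\ell=\max\{0,k-m\}$. Choose $\alpha_\ell,\dots,\alpha_k$ with sum one by one of the following rules.
   - **(E)** Minimize $\|\sum_j\alpha_jz_j\|$.
   - **(S)** Minimize $\|S_k\sum_j\alpha_jz_j\|$, where $S_k$ has $n_s\ge m$ rows and independent standard normal entries.
   - **(P)** Compute the coefficients by (E), multiply them by $1-\theta_k$, and add $\theta_k$ to $\alpha_k$.
3. Set $x_{k+1}=\sum_{j=\ell}^k\alpha_j\widehat g_j$.

---

The scalars $\theta_k$ are identically distributed, with
$$
\mathbb E\theta_k=0,\qquad \mathbb E\theta_k^2=\nu^2>0,\qquad |\theta_k|\le\frac1{32\kappa^2}. \tag{2.1}
$$
Let $\mathcal F_k$ denote the history up to and including the computation of $\widehat g_k$. The draw $S_k$ or $\theta_k$ is independent of $\mathcal F_k$. The evaluation errors may depend on all earlier draws. If a minimizer is not unique, any measurable choice is allowed.

REMARK 2.1. Rule (E) with $\varepsilon=0$ is the undamped Algorithm 2 of [22]. A positive $\varepsilon$ multiplies the diagonal of the Gram matrix of the residuals by $1+\varepsilon^2$, a safeguard from DIIS [6]. In the difference form $x_{k+1}=\widehat g_k-\sum_{j<k}\gamma_j(\widehat g_k-\widehat g_j)$, rule (P) replaces the least-squares solution $\gamma$ by $(1-\theta_k)\gamma$. Damping amounts to replacing $g(x)$ by $(1-\beta)x+\beta g(x)$, and our hypotheses then refer to that mapping.

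ASSUMPTION 2. *We have $0\le\varepsilon\le1/4$, with $\varepsilon>0$ unless $L_g=0$, and*
$$
\tau\le\tau_*:=\frac{\varepsilon^2}{3\sqrt{m+1}}.
$$
*The point $x_0$ lies in the closed ball $B$ about $x^*$ of radius $R=\min\{R_0,\,2\sigma\tau_*/L_g\}$, where $R=R_0$ if $L_g=0$.*

### 2.1. Preliminaries

**(a) Linearization.** Define $f_k=(G-I)(x_k-x^*)$ and $\Delta_k=\widehat w_k-f_k$. For $x_k\in B$,
$$
\|w_k-f_k\|\le\tfrac12L_g\|x_k-x^*\|^2\le\tau_*\|f_k\|,
$$
so $\|\Delta_k\|\le(2+\tau_*)\tau_*\|f_k\|$. Since $\tau_*\le1/48$, it follows that
$$
\|\Delta_k\|\le3\tau_*\min\{\|f_k\|,\|\widehat w_k\|\}. \tag{2.2}
$$

For the analysis only, we continue the algorithm with $\widehat w_k=f_k$ from the first time that an iterate leaves $B$. Then (2.2) holds for all $k$. The continued run agrees with the actual run on the event
$$
\Omega=\{x_k\in B\text{ for all }k\}.
$$
The norms of $f_k$ and $z_k$ are within a factor of two of each other. So are those of $w_k$ and $z_k$ before the first exit from $B$.

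**(b) A perturbed linear recurrence.** Let $v_k=\sum_j\alpha_jz_j$ be the combination selected at step $k$, and let $v_k'=\sum_j\alpha_j\widehat w_j$ be its first block. Step 3 gives
$$
f_{k+1}=\sum_j\alpha_jf_j+(G-I)v_k'=Gv_k'-\sum_j\alpha_j\Delta_j .
$$
The vectors $\iota_j$ in a window are orthonormal, so $\varepsilon\sum_j|\alpha_j|\|\widehat w_j\|\le\sqrt{m+1}\,\|v_k\|$. By (2.2),
$$
\Big\|\sum_j\alpha_j\Delta_j\Big\|\le\varepsilon\|v_k\|.
$$
This also holds for $\varepsilon=0$, when all $\Delta_j$ vanish. Hence $\|f_{k+1}\|\le\frac54\kappa\|v_k\|$. Moreover, $\|\Delta_{k+1}\|\le\frac\varepsilon4\|f_{k+1}\|$, and the second block of $z_{k+1}$ has norm at most $\frac{17}{16}\varepsilon\|f_{k+1}\|$. Adding the three errors yields
$$
z_{k+1}=Mv_k+e_k,\qquad \|e_k\|\le\eta\|v_k\|,\qquad M=G\oplus0,\qquad \eta=3\kappa\varepsilon. \tag{2.3}
$$
In particular, $\|z_{k+1}\|\le2\kappa\|v_k\|$. We write $A=I-M$. Its singular values lie in $[\sigma,2\kappa]$.

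**(c) The geometry of the window.** Let $\mathcal E_k=\operatorname{aff}\{z_\ell,\dots,z_k\}$, and let $\mathcal D_k$ be its direction space. Let $y_k$ be the point of $\mathcal E_k$ nearest to the origin, and set $r_k=\|y_k\|$. Then
$$
\mathcal E_k=y_k+\mathcal D_k,\qquad y_k\perp\mathcal D_k,\qquad\dim\mathcal D_k\le m.
$$
Rule (E) gives $v_k=y_k$. Rule (P) gives
$$
v_k=y_k+\theta_k(z_k-y_k),\qquad \|v_k\|\le r_k+|\theta_k|\|z_k\|. \tag{2.4}
$$

**(d) From moments to convergence.** Suppose that, for an integer $T\ge1$ and constants $0\le\vartheta<1$ and $C$,
$$
\mathbb E\big[\|z_{k+1}\|^{1/2}\mid\mathcal F_0\big]\le\big(C\vartheta^{\lfloor k/T\rfloor}\|z_0\|\big)^{1/2}\qquad(k\ge0). \tag{2.5}
$$
If $x_{k+1}\notin B$, then $\|z_{k+1}\|>\sigma R/2$. Markov's inequality and summation over $k$ give
$$
\mathbb P(\Omega)\ge1-\frac{2T}{1-\sqrt\vartheta}\left(\frac{C\|w_0\|}{\sigma R}\right)^{1/2}. \tag{2.6}
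$$
The norm comparisons in (a) give
$$
\mathbb E\big[1_\Omega\|w_{k+1}\|^{1/2}\big]\le2\big(C\vartheta^{\lfloor k/T\rfloor}\|w_0\|\big)^{1/2}. \tag{2.7}
$$
For every $t>\vartheta^{1/T}$, the series $\sum_k(t^{-k}\|z_k\|)^{1/2}$ has finite expectation. Therefore
$$
\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\vartheta^{1/T}\quad\text{almost surely on }\Omega. \tag{2.8}
$$

We say that Algorithm 1 *converges with parameters $(T,\vartheta,C)$* if (2.6)–(2.8) hold for all $x_0\in B$ and all admissible evaluation errors. The probability in (2.6) tends to one as $x_0\to x^*$. It equals one for affine mappings on $\mathbb R^n$, for which $R=\infty$.

## 3. Anderson acceleration with exact minimization

In this section $g(x)=Gx$, $\tau=0$, and rule (E) is used.

### 3.1. Divergence at every depth

The stagnation described in [12, 20] can turn into divergence when the window slides. Let $\varepsilon=0$, and suppose that
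$$
G^jw_0\perp(I-G)G^jw_0\qquad(j\ge0). \tag{3.1}
$$
We claim that $w_k=G^{\lceil k/(m+1)\rceil}w_0$. If this holds up to step $k$, every residual in the window equals $w_\ell$ or $Gw_\ell$. By (3.1), the minimizing combination is $w_\ell$. Thus $w_{k+1}=Gw_\ell$, which proves the claim.

PROPOSITION 3.1. *Standard Anderson acceleration diverges at every finite depth in each of the following cases:*
$$
G=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\quad w_0\neq0;
\qquad\qquad
G=\begin{bmatrix}2&0\\0&-2\end{bmatrix},\quad w_0=\begin{bmatrix}\sqrt3\\1\end{bmatrix}.
$$

Indeed, (3.1) holds in both cases and $\|G^jw_0\|\to\infty$.

### 3.2. Divergence without rank deficiency

Divergence can also occur with linearly independent residuals and only one unstable eigenvalue. Let $N=m+1$, and let $\Pi$ be the cyclic shift on $\mathbb R^N$. Let $\Gamma$ be the symmetric circulant matrix with eigenvalue $N/2$ on the constant vectors and $N/(2m)$ on their orthogonal complement. Its diagonal entries equal one. For $\varrho>1$, define
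$$
G=\Gamma^{-1}\sum_{t=1}^N\varrho^t\Pi^t,\qquad u_j=\varrho^j\Pi^j\Gamma^{1/2}\iota_0,\qquad w_{j+1}=Gu_j\qquad(j\in\mathbb Z).
$$
The eigenvalues of the sum are $\varrho\zeta(\varrho^N-1)/(\varrho\zeta-1)$, where $\zeta^N=1$. Thus $G$ is nonsingular and normal, and its eigenvalues tend to $2,0,\dots,0$ as $\varrho\downarrow1$.

For $1\le k-j\le N$,
$$
\langle u_k,w_{j+1}\rangle=\varrho^{k+j}\varrho^{k-j}=\|u_k\|^2 .
$$
The vectors $w_{k-m},\dots,w_k$ form a basis. Their affine hull is therefore the hyperplane $\langle u_k,\cdot\rangle=\|u_k\|^2$, whose point of least norm is $u_k$. Hence $x_j=(G-I)^{-1}w_j$ is a divergent orbit for $\varepsilon=0$.

For $\varepsilon>0$, keep the same sequence $w_j$. By symmetry, the regularized combination has first block $\varrho^k\Pi^ku_0^\varepsilon$, and $u_0^\varepsilon\to u_0$ as $\varepsilon\to0$. Since $u_0$ is a cyclic vector of $\Pi$, for small $\varepsilon$ there is a unique circulant matrix mapping $u_0^\varepsilon$ to $w_1$. This matrix tends to $G$ and generates the same residuals. We have proved the following.

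PROPOSITION 3.2. *Let $m\ge1$ and $0<\delta<1$. For every sufficiently small $\varepsilon\ge0$ there is a normal matrix $G$, with one eigenvalue within $\delta$ of $2$ and all others of modulus below $\delta$, for which rule (E) diverges from a suitable initial window $x_0,\dots,x_m$. The residuals in each window are linearly independent, and all the least-squares problems have the same finite condition number.*

## 4. Anderson acceleration with randomized minimization

### 4.1. Sketched minimization

We first bound the decrease over one window by the distances at which the new residuals leave their affine hulls. We then show that sketching keeps these distances from being too small.

**A volume inequality.** Define
$$
\delta_j=\frac{\operatorname{dist}(Mv_j,\mathcal E_j)}{\|v_j\|},\qquad \widetilde s_i=\sqrt2\,(s_i+\eta),
$$
with $\delta_j=1$ if $v_j=0$. If $\delta_{k+1},\dots,\delta_{k+m}$ are positive, we claim that
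$$
r_{k+m+1}\le\|v_k\|\prod_{i=1}^{m+1}\widetilde s_i\prod_{j=k+1}^{k+m}\frac2{\delta_j}. \tag{4.1}
$$

If $v_j=0$ for some $k\le j\le k+m$, then $z_{j+1}=0$ and the left side vanishes. Otherwise let
$$
J=\{k\}\cup\{j:k<j\le k+m,\ \delta_j>2\eta\}.
$$
Let $V$ be the volume of the parallelepiped spanned by the vectors $z_{j+1}$, $j\in J$. By (2.3), each of them is the image under $[M\ \ \eta I]$ of a vector of norm at most $\sqrt2\|v_j\|$. This matrix has singular values $(s_i^2+\eta^2)^{1/2}$. Hadamard's inequality gives
$$
V\le\prod_{i=1}^{|J|}\widetilde s_i\prod_{j\in J}\|v_j\|.
$$

On the other hand, $V$ is the distance from the origin to the affine hull of these vectors, multiplied by the successive distances of each vector from the affine hull of its predecessors. The first distance is at least $r_{k+m+1}$, since all the vectors lie in $\mathcal E_{k+m+1}$. For $j\in J\setminus\{k\}$, the predecessors of $z_{j+1}$ lie in $\mathcal E_j$, so the corresponding distance is at least $(\delta_j-\eta)\|v_j\|\ge\delta_j\|v_j\|/2$. Comparing the two bounds for $V$ gives
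$$
r_{k+m+1}\le\|v_k\|\prod_{i=1}^{|J|}\widetilde s_i\prod_{j\in J\setminus\{k\}}\frac2{\delta_j}.
$$
Pair each omitted index $j$ with an omitted index $i$. Since $\delta_j\le2\eta\le2\widetilde s_i$, inserting the factor $2\widetilde s_i/\delta_j$ does not decrease the right side. This proves (4.1).

**A direction that leaves the affine hull.** Fix $j$ with $r_j>0$, and put
$$
u=y_j/r_j,\qquad d=\dim\mathcal D_j,\qquad \mathcal S=\operatorname{span}\{u\}\oplus\mathcal D_j.
$$
Since $\dim\mathcal S=d+1$, there is a unit vector $t\in\mathcal S$ with $At\perp\mathcal D_j$. Set $b=At/\|At\|$, and let $h$ be the orthogonal projection of $A^Tb$ onto $\mathcal S$. Then
$$
\|h\|\ge\langle h,t\rangle=\|At\|\ge\sigma .
$$
Every $v\in\mathcal E_j$ satisfies
$$
\operatorname{dist}(Mv,\mathcal E_j)=\operatorname{dist}(Av,\mathcal D_j)\ge|\langle b,Av\rangle|=|\langle h,v\rangle|. \tag{4.2}
$$
This step uses only the nonsingularity of $A$. The exact minimizer may be orthogonal to $h$, but the sketched minimizer is unlikely to be nearly so.

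**The distribution of the sketched solution.** Condition on $\mathcal F_j$. The following representation is known [1], and we include its derivation. Let $Q$ be an orthonormal basis matrix of $\mathcal D_j$. Then
$$
v_j=r_j(u+Q\xi),\qquad \xi=-(S_jQ)^\dagger S_ju,
$$
where $S_jQ$ and $S_ju$ are independent and standard normal. Given $S_jQ$, the vector $\xi$ is centered normal with covariance $W^{-1}$, where $W=Q^TS_j^TS_jQ$.

For a unit vector $c$, the number $1/(c^TW^{-1}c)$ is distributed as the squared distance from one column of $S_jQ$ to the span of the others. It is therefore chi-squared with $n_s-d+1$ degrees of freedom. One-dimensional marginals determine a distribution, so
$$
v_j\overset{\text{law}}{=}\frac{r_j}{\chi}\,(\chi u+\omega). \tag{4.3}
$$
Here $\omega$ is standard normal in $\mathcal D_j$, and $\chi$ is an independent chi variable with $n_s-d+1$ degrees of freedom. For $d=0$, (4.3) is trivial.

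Every chi density is bounded by $2/\sqrt\pi$. To see this, note that its logarithm has derivative zero at the mode and second derivative at least $-2$ to the right of it. The maximum of the density times $\int_0^\infty e^{-x^2}dx$ is thus at most one.

For a fixed unit vector $c\in\mathcal S$, the variable $Y=\langle c,\chi u+\omega\rangle$ is a linear combination of independent chi and standard normal variables. One of its coefficients has modulus at least $1/\sqrt2$. Hence the density of $Y$ is at most $2$, and
$$
\mathbb E|Y|^{-2/3}\le2\int_{-1/4}^{1/4}|x|^{-2/3}dx=3\cdot4^{2/3}.
$$
Also, $\mathbb E\|\chi u+\omega\|^2=n_s+1$. Hölder's inequality with exponents $4$ and $4/3$ yields
$$
\mathbb E\left[\Big(\frac{\|v_j\|}{|\langle c,v_j\rangle|}\Big)^{1/2}\,\Big|\,\mathcal F_j\right]\le\Lambda^{1/2},\qquad \Lambda=21\sqrt{n_s+1}.
$$
Taking $c=u$, and then $c=h/\|h\|$ together with (4.2), we obtain
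$$
\mathbb E\big[\|v_j\|^{1/2}\mid\mathcal F_j\big]\le(\Lambda r_j)^{1/2},\qquad
\mathbb E\big[\delta_j^{-1/2}\mid\mathcal F_j\big]\le(\Lambda/\sigma)^{1/2}. \tag{4.4}
$$
If $r_j=0$, then $v_j=0$ almost surely and (4.4) still holds. In particular, every $\delta_j$ is positive almost surely.

**The decrease over one window.** Take square roots in (4.1) and apply (4.4) successively for $j=k+m,\dots,k$. Since $2\sqrt2\cdot21<60$ and $\sigma\le1$,
$$
\mathbb E\big[r_{k+m+1}^{1/2}\mid\mathcal F_k\big]\le(\rho^{m+1}r_k)^{1/2}, \tag{4.5}
$$
where
$$
\rho=\frac{60\sqrt{n_s+1}}{\sigma}\Big(\prod_{i=1}^{m+1}(s_i+3\kappa\varepsilon)\Big)^{1/(m+1)}. \tag{4.6}
$$
We have $r_k\le\|z_0\|$ for $0\le k\le m$. Iterating (4.5), and using $\|z_{k+1}\|\le2\kappa\|v_k\|$ with (4.4), gives (2.5). This proves our first main result.

THEOREM 4.1. *Under Assumptions 1 and 2, let $s_i$ be the singular values of $g'(x^*)$, and suppose that $\rho$ in (4.6) is less than one. Then Algorithm 1 with rule (S) converges with parameters*
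$$
T=m+1,\qquad\vartheta=\rho^{m+1},\qquad C=42\kappa\sqrt{n_s+1}.
$$
*In particular, with the probability in (2.6), its iterates converge to $x^*$ with root-convergence factor at most $\rho$.*

Suppose now that $s_i\le\kappa i^{-a}$, and take $\varepsilon=\frac14(m+1)^{-a}$. Then $s_i+3\kappa\varepsilon\le2\kappa i^{-a}$ for $i\le m+1$. The inequality $N!\ge(N/e)^N$ gives the following consequence.

COROLLARY 4.2. *Under Assumption 1, suppose that $s_i\le\kappa i^{-a}$ with $a>1/2$. Choose*
$$
n_s=2m+1,\qquad\varepsilon=\tfrac14(m+1)^{-a},\qquad\tau\le\tfrac1{48}(m+1)^{-2a-1/2}.
$$
*Then*
$$
\rho\le170\,e^a\,\frac\kappa\sigma\,(m+1)^{1/2-a}.
$$
*Thus Theorem 4.1 applies, for $x_0\in B$, beyond a depth determined by $a$ and $\kappa/\sigma$ alone.*

REMARK 4.3.

- For $\varepsilon=0$, (4.6) differs by the factor $60\sqrt{n_s+1}$ from the bound $\sigma^{-1}(s_1\cdots s_{m+1})^{1/(m+1)}$ that [10] gives for the average reduction over $m+1$ GMRES steps.
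- In Corollary 4.2, the tolerance and the radius $R$ decrease only polynomially with $m$. So does the initial residual allowed by (2.6) for a fixed failure probability. For this algorithm, the exponential dependence on the depth discussed in [22, Remark 3.2] is absent.
- For fixed $m$, $n_s$, $\kappa$, and $\sigma$, the bound tends to zero with $s_{m+1}+\varepsilon$. Depth $m$ therefore handles $m$ expanding directions if the remaining singular values are small enough.
- Inequality (4.5) does not depend on how the window at step $k$ was produced. It also applies to the initial windows of Proposition 3.2.

### 4.2. A random rescaling of the least-squares solution

Rule (P) needs no decay of the singular values. We show that a long window contains an approximation of $q(M)$ applied to the mean residual, for any fixed polynomial $q$.

**Reduction to one estimate.** Condition on the history at an arbitrary step and relabel that step as $0$. If $z_0=0$, all later residuals vanish. Otherwise normalize $\|z_0\|=1$. For $0\le j\le m$ the window contains $z_0,\dots,z_j$, so $r_j\le1$. Induction using (2.1), (2.3), and (2.4) gives
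$$
\|v_j\|\le r_j+\frac1{8\kappa}\le2,\qquad\|z_{j+1}\|\le4\kappa,\qquad\|e_j\|\le2\eta\qquad(0\le j\le m). \tag{4.7}
$$
In particular, $\|z_T\|\le2\kappa r_{T-1}+1/4$ for $1\le T\le m+1$. It is therefore enough to prove that
$$
\mathbb E\,r_{T-1}\le\frac1{8\kappa}. \tag{4.8}
$$
Indeed, in the original numbering, (4.8) implies $\mathbb E[\|z_{k+T}\|\mid\mathcal F_k]\le\frac12\|z_k\|$. Using (4.7) for the intermediate steps and then Jensen's inequality, we obtain (2.5) with parameters $(T,\frac12,4\kappa)$.

**Polynomials inside the window.** Let $q(t)=\sum_{i=0}^dq_it^i$ be real, with $d\ge1$. Define
$$
K=(1+\nu^{-2})^{1/2},\qquad P=\sum_{i=0}^d|q_i|K^i,\qquad Z_k=\sum_{j=0}^kz_j .
$$
By (2.1), $K\ge32\kappa^2$. We claim that, for $0\le k\le m$, there is a random linear combination $U_k$ of $z_0,\dots,z_k$ whose coefficients sum to $q(1)$ and which satisfies
$$
\mathbb E\Big\|U_k-\frac{q(M)Z_k}{k+1}\Big\|\le16\kappa P\sqrt{\frac d{k+1}}+4P\eta. \tag{4.9}
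$$

To construct it, set
$$
\phi_j=1+\theta_j/\nu^2,\qquad\Phi_{j,i}=\phi_j\cdots\phi_{j+i-1},\qquad\Phi_{j,0}=1.
$$
Given $\mathcal F_j$, the product $\Phi_{j,i}$ has mean one and second moment $K^{2i}$. Since $\mathbb E\phi_j=\mathbb E\phi_j\theta_j=1$, (2.4) gives
$$
\mathbb E[\phi_jv_j\mid\mathcal F_j]=z_j .
$$
Thus the weight $\phi_j$ turns an accelerated step into an unaccelerated step in expectation.

For $j+i\le k$, put $b_i=\mathbb E[\Phi_{j,i}z_{j+i}\mid\mathcal F_j]$. By (2.3) and successive conditioning,
$$
b_0=z_j,\qquad b_i=Mb_{i-1}+\mathbb E[\Phi_{j,i}e_{j+i-1}\mid\mathcal F_j].
$$
The last term has norm at most $2\eta K^i$. As $K\ge2\kappa$, it follows that
$$
\|b_i-M^iz_j\|\le4\eta K^i. \tag{4.10}
$$

For $0\le j\le k$, define
$$
X_j=\begin{cases}q(1)z_j+\displaystyle\sum_{i=1}^dq_i\Phi_{j,i}(z_{j+i}-z_j),&j\le k-d,\\[2mm] q(1)z_j,&j>k-d,\end{cases}
$$
and let $U_k=(k+1)^{-1}\sum_{j=0}^kX_j$. Its coefficients sum to $q(1)$. There are three contributions to $\sum_j(X_j-q(M)z_j)$.

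First, for $j\le k-d$, (4.10) gives $\|\mathbb E[X_j\mid\mathcal F_j]-q(M)z_j\|\le4P\eta$.

Second, for these $j$, the centered vector $X_j-\mathbb E[X_j\mid\mathcal F_j]$ is $\mathcal F_{j+d}$-measurable. By (4.7), its root mean square norm is at most $8\kappa P$. Within each residue class of $j$ modulo $d$, these vectors are martingale differences and are therefore orthogonal in mean square. Summing over the $d$ classes bounds the expected norm of their total by $8\kappa P\sqrt{d(k+1)}$.

Third, there are $\min\{d,k+1\}\le\sqrt{d(k+1)}$ remaining indices. Each satisfies $\|X_j-q(M)z_j\|\le8\kappa P$.

Adding these contributions and dividing by $k+1$ proves (4.9).

**General derivatives.** Suppose that a real polynomial $p(t)=\sum_ip_it^i$ satisfies
$$
p(1)=1,\qquad\|p(G)\|\le\mu<1,\qquad\deg p\le d_0,\qquad\sum_i|p_i|\le P_0. \tag{4.11}
$$
Choose an integer $l\ge1$ with $\mu^l\le1/(96\kappa^3)$. Apply (4.9) to $q(t)=t\,p(t)^l$, with $d=ld_0+1$. Then
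$$
P\le P_1:=P_0^lK^d,\qquad\|q(M)\|\le\kappa\mu^l,
$$
where the second bound uses $q(0)=0$. Since $q(1)=1$, the vector $U_{T-1}$ belongs to $\mathcal E_{T-1}$. Consequently,
$$
\mathbb E\,r_{T-1}\le4\kappa^2\mu^l+16\kappa P_1\sqrt{d/T}+4P_1\eta.
$$
Each term is at most $1/(24\kappa)$ if
$$
T=\big\lceil(384\kappa^2P_1)^2d\big\rceil,\qquad\varepsilon\le\varepsilon_0:=\frac1{288\kappa^2P_1}. \tag{4.12}
$$
This proves (4.8) for $m\ge T-1$.

**Symmetric derivatives.** If $G=G^T$, the orthogonality of the least-squares residual lets us work with a cubic polynomial. Take $q(t)=t(1-t)^2$, so that $q(M)=MA^2$ and
$$
64\kappa^4\le P=K(1+K)^2\le2\nu^{-3}.
$$
Now $q(1)=0$, so $U_k\in\mathcal D_k$ and $\langle y_k,U_k\rangle=0$. Since $\mathbb E[v_k\mid\mathcal F_k]=y_k$ and $\|y_k\|\le1$, symmetry and (4.9) give
$$
\begin{aligned}
\mathbb E\langle Az_{k+1},AZ_k\rangle
&=\mathbb E\big\langle y_k,\ q(M)Z_k-(k+1)U_k\big\rangle+\mathbb E\langle e_k,A^2Z_k\rangle\\
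&\le16\kappa P\sqrt{3(k+1)}+(4P+32\kappa^3)\eta(k+1).
\end{aligned}
$$
Also $\|Az_j\|^2\le64\kappa^4\le P$. Expanding $\|AZ_k+Az_{k+1}\|^2$, we find that
$$
\mathbb E\|AZ_{k+1}\|^2-\mathbb E\|AZ_k\|^2\le56\kappa P\sqrt{k+1}+10P\eta(k+1)+P.
$$
Sum over $0\le k\le T-2$, where $T\le m+1$. The mean $Z_{T-1}/T$ belongs to $\mathcal E_{T-1}$, so
$$
\sigma^2\,\mathbb E\,r_{T-1}^2\le T^{-2}\,\mathbb E\|AZ_{T-1}\|^2\le57\kappa PT^{-1/2}+5P\eta .
$$
There are absolute constants $c_1,c_2>0$ such that the right side is at most $\sigma^2/(64\kappa^2)$ when
$$
T=\Big\lceil c_1\frac{\kappa^6}{\nu^6\sigma^4}\Big\rceil,\qquad\varepsilon\le\varepsilon_0:=c_2\frac{\nu^3\sigma^2}{\kappa^3}. \tag{4.13}
$$
This again proves (4.8). We have obtained our second main result.

THEOREM 4.4. *Under Assumptions 1 and 2, use rule (P) with any distribution satisfying (2.1). Suppose that one of the following holds.*

1. *A polynomial satisfies (4.11), and $T$ and $\varepsilon_0$ are given by (4.12).*
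2. *The derivative $g'(x^*)$ is symmetric, and $T$ and $\varepsilon_0$ are given by (4.13).*

*Then, for every $m\ge T-1$ and $\varepsilon\le\varepsilon_0$, Algorithm 1 converges with parameters $(T,\frac12,4\kappa)$. The constants $T$ and $\varepsilon_0$ do not depend on $n$ or $m$.*

The polynomial appears only in the analysis. The algorithm does not need to know it.

### 4.3. Necessity of the polynomial condition

A single matrix with $I-G$ nonsingular always admits a polynomial satisfying (4.11), by the Cayley–Hamilton theorem. The substance of the condition is its uniformity over a family of problems.

Let $\mathcal G$ be a family of real square matrices, of arbitrary orders, that is closed under direct sums. Assume that its members satisfy parts 1 and 3 of Assumption 1 with common constants. For $g(x)=Gx$ and $\tau=0$, every realization of Algorithm 1 has
$$
w_k=p_k(G)w_0,\qquad p_k(1)=1,\qquad\deg p_k\le k.
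$$
GMRES for $I-G$ minimizes over these polynomials. Thus, if (2.7) holds with common parameters on $\mathcal G$, some fixed number $k$ of GMRES steps halves every initial residual for every $G\in\mathcal G$.

This property of GMRES in turn yields one polynomial for the whole family. Such an implication can fail for a single matrix at a fixed degree [4], so we use closure under direct sums in a standard minimax argument. Let $\mathcal H$ be the set of Gram matrices
$$
\big[\langle G^iw,G^jw\rangle\big]_{i,j=0}^k,\qquad G\in\mathcal G,\quad\|w\|=1.
$$
It is bounded, and direct sums show that it is convex. The function
$$
\psi(H)=\inf\Big\{c^THc:\sum_ic_i=1\Big\}
$$
is nonnegative and concave on $\overline{\mathcal H}$, and it is at most $1/4$ on $\mathcal H$. If $H\in\overline{\mathcal H}$ and $H_0$ lies in the relative interior of $\mathcal H$, then $(1-t)H+tH_0\in\mathcal H$ for $0<t\le1$. Hence $(1-t)\psi(H)\le1/4$, and so $\psi\le1/4$ on $\overline{\mathcal H}$.

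The function $c^THc$ is continuous, convex in $c$, and linear in $H$, and $\overline{\mathcal H}$ is compact and convex. The minimax theorem [15] gives
$$
\inf_{\sum c_i=1}\ \max_{H\in\overline{\mathcal H}}c^THc=\max_{H\in\overline{\mathcal H}}\psi(H)\le\tfrac14 .
$$
Some polynomial with $p(1)=1$ therefore satisfies $\|p(G)\|^2\le1/2$ throughout $\mathcal G$. Together with Theorem 4.4, this proves the following characterization.

THEOREM 4.5. *Let $\mathcal G$ be as above, and fix any distribution satisfying (2.1). The following statements are equivalent.*

1. *There is a real polynomial with $p(1)=1$ and $\sup_{G\in\mathcal G}\|p(G)\|<1$.*
2. *At some finite depth, Algorithm 1 with rule (P) and $\varepsilon=\tau=0$ converges with common parameters for all mappings $g(x)=Gx$, $G\in\mathcal G$.*
3. *A fixed number of GMRES steps halves every initial residual for every matrix $I-G$, $G\in\mathcal G$.*

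REMARK 4.6. The equivalence holds however small $\nu>0$ is. It fails for $\nu=0$, as the direct sums of either matrix in Proposition 3.1 show. The depth in (4.12) grows exponentially with the degree of the polynomial, and (4.13) is also far larger than the depths used in practice. These bounds identify the problems that can be solved at a depth independent of the dimension. We do not claim that they are sharp.

## 5. Examples

We illustrate the hypotheses on three classes of problems. The examples are analytical, and no numerical experiments are reported.

**Example 1.** For the discrete Burgers equation in [22, Example 1], with viscosity $\nu_0$, the derivative of the Picard mapping has the form
$$
G=-\nu_0^{-1}L^{-1}F,\qquad F=\operatorname{diag}(Du^*+b)+\operatorname{diag}(u^*)D.
$$
Here $L$ is the discrete Dirichlet Laplacian, $D$ is the centered difference matrix, and $b$ contains boundary data. Suppose that $u^*$ and its first difference quotients are bounded independently of the mesh size $h$. The discrete product rule and the Poincaré inequality give $\|F^Ty\|\le C_F\|L^{1/2}y\|$, with $C_F$ independent of $h$. The eigenvalues of $L$ are $4h^{-2}\sin^2(i\pi h/2)\ge4i^2$. Hence
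$$
s_i(G)\le\frac{C_F}{2\nu_0\,i}.
$$
If $\sigma$ is also bounded away from zero, Corollary 4.2 gives a mesh-independent factor $O(m^{-1/2})$ for each fixed viscosity. The Picard iteration itself need not converge.

**Example 2.** Suppose that $G=V\operatorname{diag}(G_1,G_2)V^{-1}$, where $G_1$ is real of order $j$ and $\|G_2\|\le c<1$. This describes a fixed point with at most $j$ unstable modes. Let $\pi$ be the characteristic polynomial of $G_1$, and put $p(t)=t^l\pi(t)/\pi(1)$. The moduli of the coefficients of $\pi$ sum to at most $(1+\kappa)^j$, and $|\pi(1)|\ge\sigma^j$. Therefore
$$
\|p(G)\|\le\|V\|\|V^{-1}\|\,c^l\Big(\frac{1+\kappa}\sigma\Big)^j,
$$
which is below one for large $l$. Theorem 4.4 applies at a depth determined by $j$, $c$, $\kappa$, $\sigma$, $\nu$, and the condition number of $V$.

**Example 3.** Let $g(x)=x-\beta\nabla F(x)$ with $\beta\ne0$, where $F$ has a Lipschitz Hessian. At a nondegenerate critical point, $G$ is symmetric and $I-G$ is nonsingular. The second part of Theorem 4.4 gives local convergence to that point with high probability. The depth bound does not depend on the number of negative eigenvalues of the Hessian.

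## 6. Conclusion

We have given a multi-step analysis of sliding-window Anderson acceleration without contractivity or definiteness. Exact minimization can fail on such problems at every depth. Gaussian sketching gives a convergence factor governed by the leading singular values of the derivative. An arbitrarily small random rescaling of the least-squares solution gives uniform convergence at finite depth on the same families as GMRES, among uniformly bounded families closed under direct sums. With a small regularization, both convergence results extend locally to nonlinear mappings and to the relative evaluation errors of [22].

Our theorems require fresh randomness at every step. It remains open whether exact minimization converges from almost every starting point for generic indefinite problems at a comparable depth. The sharp dependence of the depth on $\nu$ is also open.
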